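\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cs}{\mathsf{C}_{\mathrm{strong}}}
\newcommand{\Cp}{\mathsf{C}_{\mathrm{perfect}}}
\newcommand{\Ce}{\mathsf{C}_{\mathrm{exp}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\allowdisplaybreaks

\begin{document}

\title{On the Cost of Perfect Secrecy for Wireline Networks:\\ An Unbounded Gap with Many Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak and strong secrecy give the same rates in wireline networks, and Mojahedian, Gohari and Aref conjectured that perfect secrecy with zero error does too. We show that perfect secrecy can reduce the capacity by an arbitrarily large factor, even when a vanishing decoding error is allowed. Our networks are acyclic, multicast a single message and have no shared keys; they have relays with private randomness and many non-colluding eavesdroppers. With one sink, one eavesdropper and three shared keys, we prove a strict but small gap. We deduce that a vanishing bound on the leakage costs no rate on any network exactly when it decays subexponentially in the blocklength.
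\end{abstract}

\section{Introduction}

The secrecy of a code of blocklength $n$ is measured by the number of bits it leaks. Weak secrecy allows $o(n)$ bits, strong secrecy allows $o(1)$ bits, and perfect secrecy allows none. Likewise, the probability of decoding error may be asked to vanish ($\epsilon$-error) or to be zero. Converse proofs usually work under the weakest of these conditions, while the wiretap network model of Cai and Yeung \cite{CY} asks for the strongest. One would therefore like to know how much rate separates them.

Several results say that nothing is lost. Maurer and Wolf \cite{MW} upgraded weak secrecy to strong secrecy in key agreement, and Jalali and Ho \cite{JH} did so for networks with a family of eavesdroppers. Mojahedian, Gohari and Aref \cite[Theorem 3]{MGA} proved the same equivalence for wireline networks with cycles, shared keys, private randomness and one eavesdropper. For linear codes they reached perfect secrecy and zero error, and they conjectured that this is possible for all codes. Perfect secrecy with $\epsilon$-error is indeed free in the index coding model of \cite{MAG}. In secret sharing, Kapre \cite{Kapre} recently obtained perfect schemes of asymptotically optimal rate from almost entropic matroids, and he reports a later theorem of Peng for all finite access structures. In these last two settings, one node sees all of the randomness. In a general network the randomness is spread over many nodes, which is known to increase the secure rate \cite{CHK} and to make the problem harder \cite{HHLK}.

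\textbf{Our contribution:}
We determine how far the upgrade of \cite{MGA} can be pushed, and show that beyond this point it does not hold even approximately. All of our upper bounds allow non-linear codes and $\epsilon$-error decoding, so the losses are due to secrecy alone.
\begin{itemize}
\item Our main result, Theorem \ref{thm:main}, says that the ratio of the strong secrecy capacity to the perfect secrecy capacity is \emph{unbounded}. The networks are acyclic, with one message at one source and no shared keys. They have randomized relays, many sinks and, as in \cite{CY,JH}, many non-colluding eavesdroppers.
\item Theorem \ref{thm:one} gives a strict gap in the exact model of \cite{MGA}, with one message, one sink, one eavesdropper and three keys. The strongly secure code has zero error. Thus the conjecture fails, and so does its secrecy half under either decoding condition.
\item Theorem \ref{thm:sub} shows that every leakage bound of the form $2^{-o(n)}$ is free, under either decoding condition. This is a routine refinement of \cite{MGA,JH}. Corollary \ref{cor} shows that it is best possible.
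\end{itemize}

We use several ideas from other work. The conditionally independent copy in Lemma \ref{lem:copy} is the device of Zhang and Yeung \cite{ZY}, and the lemma is close to an inequality of Kaced, Romashchenko and Vereshchagin \cite{KRV}. The code in Theorem \ref{thm:one} adapts the line and parabola example of Kaced and Romashchenko \cite{KR}, and forcing a network to deliver a key by using it as a pad follows \cite{HHLK}. The recursion in Theorem \ref{thm:main} is in the spirit of the lexicographic products of Blasiak, Kleinberg and Lubetzky \cite{BKL}.

\textbf{Notation:} Logarithms are in base two and all alphabets are finite. We write $K_{\mathcal S}$ for the tuple $(K_x:x\in\mathcal S)$, $\KL$ for relative entropy, and $\|p-q\|_1=\frac12\sum_x|p(x)-q(x)|$ for total variation distance. The length of a word $w$ is $|w|$. The symbols $\tilde H$ and $\tilde I$ refer to a pmf $\tilde p$.

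\section{Definitions}

A wireline network is a finite directed graph whose links $e$ are noiseless and have capacities $c_e$. Each message $M_1,\dots,M_t$ is held by some nodes and demanded by some sinks. Each key is shared by a given set of nodes, and every node has unlimited private randomness. Messages and keys are uniform bit strings, and all these variables are mutually independent. Every transmitted symbol is computed from what its sender holds or has already received.

A code of blocklength $n$ sends at most $n(c_e+o(1))$ bits over link $e$. A message or key of rate $R$ has $n(R+o(1))$ bits. As in the proof of \cite[Theorem 3]{MGA}, nodes that hold the same message are assumed to share a key, possibly of rate zero. This convention matters only in Theorem \ref{thm:sub}.

There are finitely many eavesdroppers, who do not collude. Each hears a given set of links. The \emph{leakage} of a code is the largest value of $I(M_1,\dots,M_t;E)$, where $E$ ranges over their observations. The model of \cite{MGA} is the case of one eavesdropper.

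\medskip\noindent\underline{Decoding conditions:}
\begin{itemize}
\item[--] \emph{Zero-error:} every sink always decodes correctly.
\item[--] \emph{$\epsilon$-error:} the average probability of error tends to zero. This is the default below.
\end{itemize}

\noindent\underline{Secrecy conditions:}
\begin{itemize}
\item[--] \emph{Perfect secrecy:} the leakage is zero.
\item[--] \emph{Exponential secrecy:} the leakage is at most $2^{-8\Gamma n}$, where $\Gamma=1+\sum_e c_e$.
\item[--] \emph{Strong secrecy:} the leakage is $o(1)$.
\item[--] \emph{Weak secrecy:} the leakage is $o(n)$.
\end{itemize}

Rates are achievable if suitable codes exist for all large $n$. For exponential secrecy we ask for codes only at infinitely many $n$, which makes our upper bounds stronger. For one message and fixed key rates, the suprema of the achievable rates are denoted by $\Cp$, $\Ce$ and $\Cs$. Clearly $\Cp\le\Ce$.

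\begin{remark}\label{rem}
For large $n$, the contents of any set of links take at most $2^{n\Gamma}$ values. By Fano's inequality, so does a message $M$ that is decoded by a sink that does not hold it. By Pinsker's inequality, exponential secrecy implies $\|p_{ME}-p_Mp_E\|_1\le2^{-4n\Gamma}$ for each observation $E$.
\end{remark}

\section{Main Results}

\subsection{Result for subexponential leakage}

\begin{theorem}[From weak secrecy to subexponential leakage]\label{thm:sub}
Let $\delta_n>0$ satisfy $\frac1n\log\delta_n\to0$. In any network, message and key rates that are achievable with weak secrecy are achievable with leakage at most $\delta_n$. If the given codes have zero error, so do the new ones.
\end{theorem}

\begin{proof}
We use the strong soft covering method of \cite{Cuff,FBS}. Fix a small $\epsilon>0$. Take a code of blocklength $k\ge1/\epsilon$ that meets all rate constraints within $\epsilon$, with error probability at most $\epsilon$ and leakage at most $\epsilon k$. Run $N=\lfloor n/k\rfloor$ independent copies of it. Let $\mathcal G_i$ be the group of $N$-tuples of values of the $i$-th message, and let $X$ be uniform on $\mathcal G=\prod_i\mathcal G_i$.

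For each eavesdropper, let $W(c|x)$ be her channel and $Q(c)$ its output pmf under $X$. Put $\Lambda=2^{2\epsilon kN}$. For $Q(c)>0$, let $f_c(x)=W(c|x)/Q(c)$ if this ratio is at most $\Lambda$, and $f_c(x)=0$ otherwise. Let $f(x)$ be the probability that more than $2\epsilon N$ copies are decoded wrongly on input $x$. By the Chernoff bound, for some $\kappa>0$,
\[
\sum_cQ(c)\,\mathbb Ef_c(X)\ge1-2^{-\kappa N},\qquad \mathbb Ef(X)\le2^{-\kappa N}.
\]

Let $J=2^{\lceil10\epsilon kN\rceil}\ge\Lambda^5$, and draw independent uniform shifts $u_i(j)\in\mathcal G_i$ for $j\in\mathbb Z_J$. To send $m_i\in\mathcal G_i$, its holders pick a uniform $j_i$ and use the input $m_i+u_i(j_i)$. If there are several holders, this takes $O(\epsilon)$ extra key rate.

Fix $m\in\mathcal G$ and one of the functions $f,f_c$. As $(j_1,\dots,j_t)$ runs over a coset of the diagonal of $\mathbb Z_J^t$, the $J$ inputs are independent and uniform. By Hoeffding's inequality, the average of the function over them is within $1/\Lambda$ of its mean, except with probability $2e^{-2J/\Lambda^4}\le2e^{-2\Lambda}$. There are only $2^{O(N)}$ choices of $m$, function and coset, so we can fix shifts for which all these estimates hold. Put $\eta=2^{-\kappa N}+1/\Lambda$. Then
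\[
\sum_c\min_mp(c|m)\ge1-\eta .
\]
Hence $p(c|m)=(1-\eta)r(c)+\eta r_m(c)$ for some pmfs $r,r_m$. By convexity, the leakage is at most $\eta\log|\mathcal G|$ for every message distribution. Also, for every $m$, more than $2\epsilon N$ copies fail with probability at most $\eta$.

Now choose the $i$-th message set greedily in $\mathcal G_i$, so that inputs $m_i+u_i(j)$ belonging to different messages differ in more than $4\epsilon N$ copies. Each choice excludes at most $J^22^N|\mathcal G_i|^{4\epsilon}$ candidates, so the loss in rate is $O(\epsilon)$. Nearest neighbour decoding fails with probability at most $\eta$, and never fails if the original code has zero error. For fixed $\epsilon$ the leakage is exponentially small, hence eventually below $\delta_n$. Letting $\epsilon$ tend to zero slowly with $n$ finishes the proof.
\end{proof}

\subsection{Results for perfect secrecy}

The two converses below rest on Lemmas \ref{lem:copy} and \ref{lem:change} of Appendix \ref{app}. The first lemma builds a dependent distribution for the keys. The second bounds what a perfectly secure code can leak when it is run with those keys. We begin with a small network that shows how they fit together.

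\begin{theorem}[A gap with one sink and one eavesdropper]\label{thm:one}
There is an acyclic network with one message, one source, one sink, one eavesdropper and three shared keys for which
\[
\Cp\le\Ce<15.66<15.75=\Cs .
\]
Every rate below $15.75$ is achievable with strong secrecy and zero error.
\end{theorem}

\begin{proof}
\textbf{The network:}
There are four paths $\text{source}\to e_i\to d_i\to\text{sink}$. All three links of path $i$ have capacity $c_i$, where $c_1=c_2=c_3=4$ and $c_4=15/4$. The eavesdropper hears the four links $e_i\to d_i$. There is also a link $y\to z$ of capacity $\log136$, and there are links $z\to z'$ and $z'\to d_i$ of capacity $8$. The keys $A,B,D$ have rates $4,4,8$ and are held as follows.
\[
\begin{array}{c|cccccccccc}
\text{node}&e_1&e_2&e_3&e_4&d_1&d_2&d_3&d_4&y&z\\\hline
\text{keys}&A&B&A,D&B,D&B,D&A,D&A&B&A,B&D
\end{array}
\]
The cut at the source gives $\Cs\le\sum_ic_i=15.75$.

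\textbf{The code:}
In each network use, read $A,B$ as elements of $\F_{16}$ and $D$ as a monic quadratic polynomial over $\F_{16}$. Node $y$ sends the multiset $\{A,B\}$, which has $136$ values. Node $z$ sends the polynomial $Z(x)=D(x)-(x-A)(x-B)$, of degree at most one, and $z'$ forwards it. Then $d_1,\dots,d_4$ can compute
\[
A,\qquad B,\qquad F=D(A)=Z(A),\qquad G=D(B)=Z(B),
\]
respectively, and so can $e_1,\dots,e_4$. Over $n$ uses, split the message into four parts and pad them with $A^n$, $B^n$, $F^n$ and $TG^n$. Here $T$ is an $r\times n$ matrix over $\F_{16}$, with $r=\lfloor(15/16-2\epsilon)n\rfloor$. Decoding has zero error.

At positions where $A\ne B$, the pair $(F,G)$ is uniform given $(A,B)$. So $(F^n,TG^n)$ is uniform given $(A^n,B^n)$ whenever the columns of $T$ at those positions have rank $r$. Except with exponentially small probability there are at least $r+\epsilon n$ such positions, and a random $T$ then fails the rank condition with probability at most $16^{-\epsilon n}$. Fix a $T$ with exponentially small failure probability. The leakage is at most $8n$ times this probability, so it vanishes.

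\textbf{The converse:}
Take exponentially secure codes of rate $R=15.75-\xi$. We omit $o(n)$ terms. Let $X_i,C_i,U_i$ be the contents of the three links of path $i$, let $C=(C_1,\dots,C_4)$, and let $Z$ be the content of $z\to z'$. From now on $A,B,D$ are the entire keys. Put
\[
S_1=(Z,B,D),\quad S_2=(Z,A,D),\quad S_3=(Z,A),\quad S_4=(Z,B).
\]
Fano's inequality and the capacities of the other three paths give
\[
I(M;C_i,S_i)\ge I(M;U_i)\ge n(c_i-\xi).
\]
Since $M-X_i-(C_i,S_i)$ is a Markov chain, $H(X_i|C_i,S_i)\le n\xi$. We also have the chains $(M,X_1,C_1)-A-S_1$ and $(M,X_2,C_2)-B-S_2$. Therefore
\begin{equation}\label{eq:four}
H(X_1|C_1,A),\ \ H(X_2|C_2,B),\ \ H(X_3|C_3,Z,A),\ \ H(X_4|C_4,Z,B)\ \le\ n\xi .
\end{equation}
By secrecy, $I(A;S_1)\ge I(M;S_1|C_1)\ge n(4-\xi)$, and the same holds for $I(B;S_2)$. Lemma \ref{lem:copy} with $V=Z$ now gives a pmf $\tilde p$ of $(Z,A,B,D)$ with
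\begin{equation}\label{eq:small}
\tilde I(D;Z,A,B)\le I(A,B,D;Z)+I(A,B;Z|D)-2n(4-\xi)\le n(\log136+2\xi).
\end{equation}
The last step uses the capacities of $z\to z'$ and $y\to z$.

Draw $(Z,A,B,D)$ from $\tilde p$, independently of $M$, and run the source and $e_1,\dots,e_4$ with these keys. The four entropies in \eqref{eq:four} are unchanged, and so is $H(M|X_1,\dots,X_4)=o(n)$. Since $(M,C)-(A,B,D)-Z$ is a Markov chain,
\[
n(R-4\xi)\le\tilde I(M;C,A,B,Z)\le\tilde I(M;C)+\tilde H(A,B)+\tilde I(D;Z|A,B).
\]
By Remark \ref{rem}, any two of the true pmfs $p_{C|M=m}$ are within distance $2\cdot2^{-3n\Gamma}$. Lemma \ref{lem:change} therefore gives
\[
\tilde I(M;C)\le\KL(\tilde p_{ABD}\|p_Ap_Bp_D)=8n-\tilde H(A,B)+\tilde I(D;A,B).
\]
Together with \eqref{eq:small}, this yields $R-4\xi\le8+\log136+2\xi$. Hence $7R\le102.5+\log136$, and the right side divided by $7$ is less than $15.66$.
\end{proof}

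The proof above needs the links to be almost full, so it says nothing about codes that give up, say, half of the rate. The next theorem shows that no constant factor is enough in general.

\begin{theorem}[An unbounded gap with many eavesdroppers]\label{thm:main}
For every power of two $q\ge8$ there is an acyclic network with one message, one source, no shared keys, and finitely many sinks and eavesdroppers, for which $\Cs>0$ and
\[
\Cp\le\Ce\le\frac{2048\log(8q^2)}{q}\,\Cs .
\]
The network has $2^{O(q^2\log q)}$ nodes.
\end{theorem}

\begin{proof}
\textbf{High level structure of the proof:}
Random variables are generated at nodes indexed by a ternary tree, and a summary of them crosses one bottleneck link. Each sink needs this summary to learn about the pad that protects its copy of the message. In our code, each pad is read from a random address. Two pads rarely have the same address, and this lets every level of the tree reuse the bottleneck. A perfectly secure code must also be secure for atypical addresses, and we show that it must then pay for each level separately.

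\textbf{Some definitions:}
Let $L=q^2/16$, and let $\T$ be the set of words of length at most $L$ over $\{a,b,d\}$. Let $\T_u$ be the set of words in $\T$ with prefix $u$, including $u$.

For a word $w$ over $\{a,b,\alpha,\beta\}$, its \emph{type} $\bar w$ is obtained by replacing each Greek letter with $d$. Define sets $S(w)\subseteq\T$ by $S(\varnothing)=\emptyset$ and, for $|w|<L$ and $u=\bar w$,
\begin{align*}
S(wa)&=S(w)\cup\{u\}\cup\T_{ub}\cup\T_{ud},& S(w\alpha)&=S(w)\cup\{u\}\cup\T_{ua},\\
S(wb)&=S(w)\cup\{u\}\cup\T_{ua}\cup\T_{ud},& S(w\beta)&=S(w)\cup\{u\}\cup\T_{ub}.
\end{align*}
Note that $S(w)$ is disjoint from $\T_{\bar w}$.

A \emph{route} is such a word $w$ with $|w|<L$ and at most $q/8$ Greek letters. If it has $k$ Greek letters, put
\[
p_w=q^{-k}(1-1/q)^{|w|-k},\qquad m_w=q^Lp_w\in\mathbb N .
\]
On all words of a fixed length less than $L$, the weights $2^{-|w|}p_w$ form a pmf under which the mean number of Greek letters is less than $q/16$. By Markov's inequality, routes carry at least half of this mass. Hence
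\begin{equation}\label{eq:mass}
\sum_{\text{routes }w}2^{-|w|-1}m_w\ge\frac{Lq^L}{4}=\frac{q^{L+2}}{64}.
\end{equation}

\textbf{Step 1: The network.}

For each $u\in\T$ there is a \emph{generator} $g_u$, which is a node with no incoming links. Every generator has a link to a node $h$. The \emph{bottleneck} is a link $h\to h'$ of capacity $\log(8q^2)$.

Each route $w$ has $m_w$ \emph{lanes}. A lane $i$ with route $w$ and type $u=\bar w$ has three nodes:
\begin{itemize}
\item a \emph{pad node}, with links from the generators in $S(w)\cup\{u\}$;
\item an \emph{encoder}, with links from the source and from the pad node;
\item a \emph{sink}, with links from the encoder, from $h'$, and from the generators in $S(w)\cup\T_{ud}$.
\end{itemize}
Every sink demands the message $M$. Let $G_i$ be the output of the pad node, and $C_i$ the output of the encoder. Lane $i$ has its own eavesdropper. She hears $C_i$, the pads $G_j$ of all other lanes of type $u$, and all links that leave generators other than $g_u$.

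All links except the bottleneck have a finite capacity large enough for the code below.

\textbf{Step 2: The symbol sent over the bottleneck.}

We describe one network use. Different uses are independent. Let
\[
\Sigma=\mathbb Z_{8q}\times\F_q,\qquad\Sigma_0=\mathbb Z_{8q}\times\{0,1\}\subset\Sigma .
\]
Consider a second tree of depth $L$, in which each internal \emph{vertex} $v$ has children $va$, $vb$ and $v\tau$ for $\tau\in\Sigma_0$. The type of a vertex is the word of $\T$ obtained by replacing each $\tau$ with $d$.

Attach to each leaf $v$ a uniform symbol $Z_v\in\Sigma$. Attach to each internal vertex $v$ a uniform bit $X_v\in\{0,1\}\subset\F_q$ and a uniform ordering $\omega_v$ of $\Sigma$. All these variables are independent. If $v$ has type $u$, its leaf symbol or bit is drawn by $g_u$, and $\omega_v$ is drawn by $g_{ud}$. Each generator sends all it has drawn on each of its links. The variables \emph{below} $v$ are those attached to $v$ and its descendants.

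We define $Z_v$ at internal vertices recursively. First we build a permutation $\pi_v$ of $\Sigma$. Go through $\Sigma_0$ in a fixed order, and set $\pi_v(\tau)=Z_{v\tau}$ unless this symbol has occurred for an earlier $\tau$. Then give the remaining arguments, in a fixed order, the unused values in the order $\omega_v$. Next, write $Z_{va}=(r,x)$ and $Z_{vb}=(s,y)$, and put
\begin{equation}\label{eq:gate}
Z_v=\pi_v(T_v),\qquad T_v=\begin{cases}(r,\ X_v)&\text{if }x=0,\\(s,\ X_v)&\text{if }x\ne0,\ y=0,\\(r+s,\ xy+X_v)&\text{if }xy\ne0.\end{cases}
\end{equation}
The second coordinate of $T_v$ is $xy+X_v$ in every case. Node $h$ sends the symbol of the root, and $h'$ forwards it to all sinks.

The construction has a symmetry: applying a permutation $\sigma$ of $\Sigma$ to all $Z_{v\tau}$ and to $\omega_v$ turns $\pi_v$ into $\sigma\pi_v$. By induction from the leaves, $\pi_v$ is therefore a uniform permutation, independent of $T_v$, and $Z_v$ is uniform. For $v$ of type $u$, the generators in $\T_u$ determine $Z_v$, and those in $\T_{ud}$ determine $\pi_v$.

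\textbf{Step 3: The pads.}

A route $w$ defines a walk from the root, with one step per letter. At a vertex $v$, in the notation of \eqref{eq:gate}, the rule is
\[
\begin{array}{c|cccc}
\text{letter}&a&b&\alpha&\beta\\\hline
\text{condition}&y\ne0&x\ne0&x=0&y=0\\
\text{next vertex}&va&vb&v\tau,\ \tau=(r,X_v)&v\tau,\ \tau=(s,X_v)
\end{array}
\]
If the condition fails, the walk dies. The generators in $S(w)$ determine the walk. No step looks at variables below the vertex it enters, so the walk survives with probability $p_w$. If it ends at $v$, the pad is $G=X_v$. If it dies, the pad is a fresh uniform bit.

\emph{What the sink learns.}
Condition on the walk surviving along a given path $v_0,\dots,v_l$. For $k<l$, let $\Omega_k$ consist of the variables below $v_k$ but not below $v_{k+1}$. The conditioning restricts each $\Omega_k$ separately. So the $\Omega_k$ remain independent of each other and of the variables below $v_l$, whose law is unchanged. Each $Z_{v_k}$ is a function of $Z_{v_{k+1}}$ and $\Omega_k$.

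At a step $a$ or $b$, this function is a bijection of $\Sigma$, by \eqref{eq:gate} and the condition for the step. The sink knows the bijection from the generators in $S(w)$.

Call a channel on $\Sigma$ \emph{symmetric} if it commutes with all permutations of $\Sigma$. At a Greek step from $v$ to $v\tau$, the conditioning involves only $Z_{va},Z_{vb},X_v$. By the symmetry in Step 2, the channel from $Z_{v\tau}$ to $Z_v$ is then symmetric. It changes its input only if $T_v\ne\tau$ or $\pi_v(\tau)\ne Z_{v\tau}$. The first event requires the letter $\beta$ and $x=0$, so it has probability at most $1/q$. The second requires a repeated symbol, so it has probability at most $|\Sigma_0|/|\Sigma|=2/q$.

Starting from the root symbol, the sink inverts the bijections and treats each Greek step as the identity. Symmetric channels commute with bijections and are closed under composition. So the result $\hat Z$ is the output of a symmetric channel with input $Z_{v_l}$, which changes its input with probability at most $(q/8)(3/q)=3/8$. Such a channel keeps its input with some probability $\rho\ge1/2$, and otherwise replaces it with an independent uniform symbol.

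The sink also knows $\pi_{v_l}$. Let $Y$ be the second coordinate of $\pi_{v_l}^{-1}(\hat Z)$, or an erasure if the walk dies. When the input is kept, $Y=xy+G$, where $x,y$ are the coordinates at $v_l$. This equals $G$ if $x=0$, and is uniform otherwise. We now average over paths. Given survival, $Y$ equals $G$ with some probability $\theta\in[\frac1{2q},\frac1q]$, and is otherwise an independent uniform element of $\F_q$.

This is a binary symmetric channel with erasures. Its output lies in $\{0,1\}$ with probability $\mu=\theta+2(1-\theta)/q\le3/q$, and its crossover probability is then $\frac12-\frac{\theta}{2\mu}$. By Pinsker's inequality,
\begin{equation}\label{eq:bob}
I(G;Y)\ge p_w\frac{\theta^2}{2\mu\ln2}\ge\frac{p_w}{20q}.
\end{equation}

\emph{What the eavesdropper learns.}
Let $u=\bar w$. Let $E$ consist of the outputs of all generators except $g_u$, and the pads of all other routes of type $u$. These generators determine the walks of all routes of type $u$, and they are independent of the bits $X_v$ of type $u$. Hence $G$ is uniform given $E$, unless the walk of another route ends at the same vertex as that of $w$.

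In that case the two walks follow the same path. At some vertex $v$, one of them uses $\alpha$ and the other uses $\beta$, which forces $Z_{va}=Z_{vb}$. Given the path of $w$, this has probability $1/|\Sigma|$ at each Greek step, because the walk of $w$ looks at only one of the two symbols. Thus
\begin{equation}\label{eq:eve}
I(G;E)\le p_w\cdot\frac q8\cdot\frac1{8q^2}=\frac{p_w}{64q}.
\end{equation}

\textbf{Step 4: The lower bound on $\Cs$.}

The $m_w$ lanes of route $w$ divide the network uses equally among themselves, and each is silent outside its share. Within its share, the pad node sends $G$ and the encoder sends $C=U\oplus G$, for an input bit $U$ of its choice. This is a memoryless wiretap channel with outputs $(C,Y)$ and $(C,E)$. For uniform $U$, \eqref{eq:bob} and \eqref{eq:eve} give
\[
I(U;C,Y)-I(U;C,E)=I(G;Y)-I(G;E)\ge\frac{p_w}{32q}.
\]
The source sends $M$ to every encoder, and each encoder uses its own wiretap code from Theorem \ref{thm:ck}. Since $p_w/m_w=q^{-L}$ for every route, all rates below $q^{-L-1}/32$ are achievable with weak secrecy. By Theorem \ref{thm:sub},
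\begin{equation}\label{eq:lower}
\Cs\ge q^{-L-1}/32 .
\end{equation}

\textbf{Step 5: A recursion that holds for every code.}

Now take any exponentially secure codes of rate $R$. Let $K_u$ be the tuple of contents of all links leaving $g_u$, and let $Z$ be the content of the bottleneck. The $K_u$ are mutually independent.

We define a pmf $P_u$ of $(Z,K_\T)$ for each $u\in\T$, starting with the true pmf $P_\varnothing$. For $|u|<L$, write
\[
A=K_{\T_{ua}},\qquad B=K_{\T_{ub}},\qquad D=(K_u,K_{\T_{ud}}),\qquad V=(Z,K_{\T\setminus\T_u}).
\]
Let $P_{ua}=P_{ub}=P_u$. Let $P_{ud}$ be obtained from $P_u$ by making $A$ and $B$ conditionally independent given $(V,D)$, as in Lemma \ref{lem:copy}. This preserves the laws of $(V,A,D)$ and $(V,B,D)$. In particular, each single $K_x$ always keeps its true law. We claim that
\begin{equation}\label{eq:inv}
\text{under $P_{\bar w}$, the tuple $(Z,K_{S(w)},K_{\T_{\bar w}})$ has its true law.}
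\end{equation}
This follows by induction on $|w|$. Appending $a$ or $b$ to $w$ changes neither the pmf nor the set of variables in the tuple. Appending $\alpha$ gives the tuple $(Z,K_{S(w)},A,D)$. It is part of the previous tuple and also part of $(V,A,D)$, so it keeps its true law. The letter $\beta$ is symmetric.

By \eqref{eq:inv}, the variables $K_x$ with $x\in\T_u$ are independent under $P_u$. Define
\[
\Phi_u=I_{P_u}(K_{\T_u};Z,K_{\T\setminus\T_u}),\qquad J_u=I_{P_u}(K_u;V,K_{\T_{ud}})\quad(|u|<L\text{ for }J_u).
\]
Apply Lemma \ref{lem:copy} to $P_u$. We have $\Phi_u=I(A,B,D;V)$, $\Phi_{ua}=I(A;V,B,D)$ and $\Phi_{ub}=I(B;V,A,D)$. Since the two parts of $D$ are independent, we also have $\Phi_{ud}\le\tilde I(D;V,A,B)$ and $J_u\le I(D;V)$. Therefore
\[
2\Phi_u\ge\Phi_{ua}+\Phi_{ub}+\Phi_{ud}+J_u .
\]
Iterating from the root, and using $\Phi_u\ge0$ at the leaves, we obtain
\begin{equation}\label{eq:sum}
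\sum_{|u|<L}2^{-|u|-1}J_u\le\Phi_\varnothing\le H(Z)\le n\log(8q^2)+o(n).
\end{equation}

\textbf{Step 6: Completing the proof using secrecy.}

Fix $u$ with $|u|<L$, and let $\nu_u$ be the number of lanes of type $u$. We show that
\begin{equation}\label{eq:J}
J_u\ge\nu_unR-o(n).
\end{equation}
Put $O=(K_{\T\setminus\T_u},K_{\T_{ud}})$, so that $J_u=I_{P_u}(K_u;Z,O)$. The pads of these lanes are generated from $(O,K_u)$, and their eavesdroppers all see $O$. In lane $i$, the source and the encoder together define a channel from $(M,G_i)$ to $C_i$.

Consider the following experiment. Draw $(Z,K_\T)$ from $P_u$, and run the pad nodes of type $u$. Give each of these lanes its own independent uniform message $M_i$, and produce the $C_i$ by independent uses of the channels above. Write $\mathbf M$ and $\mathbf C$ for the resulting tuples.

By \eqref{eq:inv}, the tuple $(M_i,C_i,Z,K_{S(w)},K_{\T_{ud}})$ has its true law for each lane $i$ with route $w$. So each $M_i$ can still be decoded, and Fano's inequality gives
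\begin{equation}\label{eq:fano}
\nu_unR-o(n)\le I(\mathbf M;\mathbf C,Z,O)\le I(\mathbf M;\mathbf C|O)+I(K_u;Z|O).
\end{equation}
The second inequality uses the independence of $\mathbf M$ and $O$, and the chain $(\mathbf M,\mathbf C)-(K_u,O)-Z$.

Let $W_o(\mathbf c|\mathbf m)$ be the channel from $\mathbf M$ to $\mathbf C$ when $O=o$ and $K_u$ is drawn from its true marginal. Let $p(o)=\prod_xp(k_x)$ be the true probability of $o$, and call $o$ \emph{good} if $p(o)\ge2^{-n\Gamma}$. Under $P_u$, each $K_x$ has its true law on its alphabet $\mathcal K_x$. So $p(K_x)<1/(n|\mathcal K_x|)$ has probability at most $1/n$. By the union bound and the definition of $\Gamma$, $O$ is good with probability $1-o(1)$ under $P_u$.

Fix a good $o$ and a lane $i$. In the true network, $M$, $O$ and $K_u$ are independent, and each event $\{M=m,O=o\}$ has probability at least $2^{-2n\Gamma}$. By Remark \ref{rem}, changing $m$ changes the conditional law of $(C_i,(G_j)_{j\ne i})$ by at most $2\cdot2^{-2n\Gamma}$ in total variation. In our experiment, the other $C_j$ are generated from these $G_j$ and from their own messages. Changing the messages one at a time therefore gives
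\[
\|W_o(\cdot|\mathbf m)-W_o(\cdot|\mathbf m')\|_1\le2\nu_u2^{-2n\Gamma}\qquad\text{for all }\mathbf m,\mathbf m'.
\]
Apply Lemma \ref{lem:change} for each $o$, with $\tilde p$ the conditional law of $K_u$ given $O=o$ under $P_u$. Since $\mathbf C$ has at most $2^{n\Gamma}$ values, the logarithmic term is $o(1)$ for good $o$. For other $o$ it is $O(n)$, by taking $\eta=1$. Averaging over $o$,
\[
I(\mathbf M;\mathbf C|O)\le I(K_u;O)+o(n).
\]
With \eqref{eq:fano}, this proves \eqref{eq:J}.

Finally, \eqref{eq:mass}, \eqref{eq:sum} and \eqref{eq:J} give $R\le64\,q^{-L-2}\log(8q^2)$. Comparing with \eqref{eq:lower} yields the stated ratio. There are fewer than $3^{L+1}$ generators and at most $(2q)^L$ lanes, which gives the bound on the number of nodes.
\end{proof}

\begin{corollary}[The limit of the upgrade]\label{cor}
Let $\delta_n\ge0$ tend to zero, and require leakage at most $\delta_n$ for all large $n$.
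\begin{itemize}
\item[(i)] If $\delta_n=2^{-o(n)}$, every network keeps its weak secrecy rate region.
\item[(ii)] Otherwise, the capacity strictly decreases in some network with shared keys, one message, one sink and one eavesdropper. It decreases by an arbitrarily large factor in suitable networks with one message, no shared keys, and many sinks and eavesdroppers.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{thm:sub}. In case (ii), there is a $\gamma>0$ with $\delta_n\le2^{-\gamma n}$ for infinitely many $n$. Take a network from Theorem \ref{thm:one} or \ref{thm:main}, and multiply its capacities and key rates by a positive $s<\gamma/(8\Gamma)$. This multiplies $\Cs$ by $s$. A code of blocklength $n$ for the new network is a code of blocklength $\lceil sn\rceil$ for the old one. For large $n$, leakage at most $2^{-\gamma n}$ makes it exponentially secure there. So the achievable rates in the new network are at most $s\Ce$.
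\end{proof}

\section{Conclusion}

In wireline networks, weak secrecy can always be upgraded to any subexponential leakage, and in general no further (Theorem \ref{thm:sub} and Corollary \ref{cor}). Perfect secrecy already costs rate with one sink, one eavesdropper and shared keys (Theorem \ref{thm:one}). With many sinks and eavesdroppers, it can cost all but an arbitrarily small fraction of the capacity (Theorem \ref{thm:main}). In terms of the number $N$ of nodes, our ratio is at least $(\log N)^{1/2-o(1)}$. We do not know whether it can be polynomial in $N$, nor whether it is unbounded with a single eavesdropper or a single sink.

\appendix
\section{Tools from information theory}\label{app}

\subsection{A conditionally independent copy}

\begin{lemma}\label{lem:copy}
Let $A,B,D$ be mutually independent, and let $V$ be jointly distributed with them. Put
\[
\tilde p(v,a,b,d)=p(v,d)\,p(a|v,d)\,p(b|v,d).
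\]
Then $(V,A,D)$ and $(V,B,D)$ have the same laws under $\tilde p$ as under $p$, and
\[
\tilde I(D;V,A,B)+I(D;V)+I(A;V,B,D)+I(B;V,A,D)\le2I(A,B,D;V).
\]
\end{lemma}

\begin{proof}
The claim about the laws is immediate. We have $\tilde H(A,B|V)\le H(A|V)+H(B|V)$ and $\tilde H(A,B|V,D)=H(A|V,D)+H(B|V,D)$. Hence $\tilde I(D;A,B|V)\le I(D;A|V)+I(D;B|V)$, that is,
\[
\tilde I(D;V,A,B)+I(D;V)\le I(D;V,A)+I(D;V,B).
\]
By independence and the chain rule,
\[
I(D;V,A)+I(B;V,A,D)=I(B,D;V|A)\le I(A,B,D;V).
\]
The same holds with $A$ and $B$ exchanged. Adding the three inequalities proves the lemma.
\end{proof}

\subsection{Leakage under a different key distribution}

\begin{lemma}\label{lem:change}
Let $M$ and $K$ be independent, and let $C\in\mathcal C$ be the output of a fixed channel with input $(M,K)$. Let $W(c|m)$ be the induced channel when $K$ has pmf $p$. Suppose that $\|W(\cdot|m)-W(\cdot|m')\|_1\le\eta$ for all $m,m'$. If $K$ has pmf $\tilde p$ instead, then
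\[
\tilde I(M;C)\le\KL(\tilde p\|p)+\log(1+\eta|\mathcal C|).
\]
\end{lemma}

\begin{proof}
Fix $m_0$ and put $r(c)=(W(c|m_0)+\eta)/(1+\eta|\mathcal C|)$. This is a pmf, and $W(c|m)\le(1+\eta|\mathcal C|)\,r(c)$ for all $m$ and $c$. Let $\tilde W$ be the channel induced by $\tilde p$. Then
\[
\tilde I(M;C)\le\max_m\KL\big(\tilde W(\cdot|m)\|r\big)\le\max_m\KL\big(\tilde W(\cdot|m)\|W(\cdot|m)\big)+\log(1+\eta|\mathcal C|).
\]
By data processing, each divergence on the right is at most $\KL(\tilde p\|p)$.
\end{proof}

\subsection{Wiretap coding}

\begin{theorem}[Csisz\'ar and K\"orner \cite{CK}]\label{thm:ck}
Consider a discrete memoryless channel with input $U$, legitimate output $Y$ and eavesdropper output $E$, and fix any input pmf. Every rate below $I(U;Y)-I(U;E)$ is achievable for a uniform message $M$ by a randomized encoder, with vanishing probability of error and $I(M;E^n)=o(n)$.
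\end{theorem}

\end{document}
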